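\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\bx{\mathbf{x}}
\newcommand\bone{\mathbf{1}}
\newcommand\eqdef{\stackrel{\rm def}{=}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\ord}{ord}

\title{Limits of Identifiability and Unmixing\\ for Latent Parse Trees without Full Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hsu, Kakade and Liang showed that a grammar with a uniformly random topology and
independent, identically distributed children is determined by its three-word
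sentences when its transition and emission matrices have full rank. We ask how far
this extends. First, what happens if the emission matrix is $c$ short of full column
rank? We show that every model with invertible transitions and no redundant states
remains globally identifiable. Moments of order $3\cdot 2^c$ always suffice, and
order $3^{\lfloor c/3\rfloor}$ can be necessary. With $k$ states and two word types,
the worst-case sentence length is $2^{\Theta(k)}$. Second, what is the cost of not
seeing the trees? We construct identifiable models that differ on parsed sentences of
at most $k$ words but agree on unparsed sentences of up to $k^{\Omega(\log k)}$ words.
With singular transitions, ten states suffice to make this gap infinite.
\end{abstract}

\section{Introduction}

An unsupervised parser sees sentences but not the trees that produced them, so every
statistic available to it is an average over tree topologies. Hsu, Kakade and Liang
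\cite{hkl} showed that this averaging can sometimes be undone. In their PCFG-IE model,
the third-order moments of three-word sentences are an invertible linear mixture of
fixed-topology moments. After \emph{unmixing} them, a spectral decomposition
\cite{ahk} returns the parameters. The method requires a positive initial distribution
$\pi$, an invertible transition matrix $T$, and an emission matrix $O$ of full column
rank. The last condition fails whenever there are more states than word types. For
that regime, \cite{hkl} gives numerical evidence of local identifiability at generic
parameters, for small numbers of states.

In this paper, we determine which of these conditions can be removed and at what cost.
The rank condition on $O$ can be removed: if $T$ is invertible, the only obstacles to
global identifiability are unreachable states and states that can be merged
(Theorem~\ref{thm:upper}). The moment order required is exponential in the rank
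deficiency of $O$, even when $T$ is arbitrarily close to the identity
(Theorem~\ref{thm:lower}). Invertibility of $T$ cannot be removed as well
(Theorem~\ref{thm:singular}). Finally, unmixing shows that hiding the tree costs
nothing at length three. We show that in general it can increase the necessary length
superpolynomially, even among identifiable models (Theorem~\ref{thm:gap}).
Figure~\ref{fig:results} collects the bounds on moment order.

Hidden Markov models (HMMs) are a useful comparison. Generic HMMs are identifiable from
short windows \cite{amr,huang}, and any two with at most $k$ states are equivalent if
they agree on strings of length $2k-1$ \cite{paz}. When states share an emission
distribution, equivalent HMMs need not be related by merging states \cite{bk,iak}.
Sharan et al.\ \cite{sharan} give sample lower bounds, and polynomial lower bounds on
window length, for HMMs with more states than symbols. For grammars, there are positive
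results under anchor conditions \cite{cf} and for grammars of uniform depth
\cite{parley}. Equivalence of unrestricted probabilistic grammars is as hard as
multiplicity equivalence of context-free grammars \cite{forejt}, for which we know of
no computable bound on the length of a shortest witness.

Two of our ingredients have well-known precedents. Experiments that can copy a state
determine it up to merging \cite{ls}; the difficulty here is that we never learn where
the copying took place. Repeated squaring produces exponential effects in small
recursive models \cite{ey}, and Theorem~\ref{thm:lower} adapts that device to a uniform
topology and invertible transitions. (See \cite{km} for degree lower bounds for
inferring the root state of a fixed tree.) Our main new tools are a contraction rule,
which unmixes two adjacent words inside a sentence of any length, and a construction
that hides the difference between two models in an identity of associative algebras.

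\begin{figure}[t]
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Assumptions on a reduced model & Order that suffices & Order that can be needed\\
\hline
$T$ invertible, $c=0$, $\pi>0$ \cite{hkl} & $3$ & \\
$T$ invertible, distinct columns in $O$ & $3(c+1)$ & $c+1$\\
$T$ invertible & $3\cdot 2^c$ & $3^{\lfloor c/3\rfloor}$\\
\hline
None & \multicolumn{2}{c|}{No order suffices}\\
\hline
\end{tabular}
\end{center}
\caption{\label{fig:results} Worst-case moment order for identifying a PCFG-IE model
with rank deficiency at most $c$. A model is reduced if it has no unreachable or
mergeable states.}
\end{figure}

\section{Notation}

We write $e_1,\dots,e_k$ for the coordinate vectors of $\R^k$ and $\bone$ for their
sum. Vectors are treated as functions on states, and $uv$ denotes their entrywise
product. A \emph{subalgebra} is a subspace that contains $\bone$ and is closed under
this product. Equivalently, it is the set of functions that are constant on the blocks
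of some partition of the states.

\section{Parsing model}

A PCFG-IE model \cite{hkl} with $k$ states and $d\ge2$ word types has parameters
$\theta=(\pi,T,O)$. Here $\pi\in\R^k$ is a distribution, and $T\in\R^{k\times k}$ and
$O\in\R^{d\times k}$ are column-stochastic. To generate a sentence
$\bx=(x_1,\dots,x_L)$, draw a topology $\tau$ uniformly from the ordered binary trees
with $L$ leaves, and draw the root state from $\pi$. The children of a node in state
$s$ draw their states independently from column $s$ of $T$. A leaf in state $s$ emits a
word, encoded as a coordinate vector of $\R^d$, from column $s$ of $O$. We call
$(\tau,\bx)$ a \emph{parsed sentence} and $c\eqdef k-\rank(O)$ the \emph{rank
deficiency}.

Let $P\eqdef T^\top$, so that $P\bone=\bone$. Given vectors $v_1,\dots,v_L\in\R^k$ at
the leaves of $\tau$, assign $(Pu)(Pv)$ to each node whose children carry $u$ and $v$.
The vector at the root is the \emph{inside vector} $\In_\tau(v_1,\dots,v_L)$. For
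$\eta_1,\dots,\eta_L\in\R^d$,
\begin{equation}\label{eq:inside}
\E_\theta\Big[\prod_{i=1}^L\eta_i^\top x_i\ \Big|\ \tau\Big]
=\pi^\top\In_\tau(O^\top\eta_1,\dots,O^\top\eta_L).
\end{equation}
Placing $\bone$ at a leaf marginalizes that word. The \emph{moments of order $r$} at
length $L$ are the joint distributions of the words at every set of at most $r$
positions, with $\tau$ unobserved. For $L\le r$ they include the whole sentence
distribution, so a lower bound on order is also a lower bound on length.

\begin{definition}[Reduced model]
A model is \emph{reduced} if (i) for each state $s$ there is an $n\ge0$ with
$(T^n\pi)_s>0$, and (ii) the only $P$-invariant subalgebra containing $\range(O^\top)$
is $\R^k$.
\end{definition}

Condition (ii) says that no states can be merged. It rules out any partition, other
than the one into singletons, in which states of the same block have the same emission
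distribution and the same probability of moving into each block.

\paragraph{Reduction.}
To reduce a model, delete the unreachable states. Then merge the blocks of the smallest
$P$-invariant subalgebra containing $\range(O^\top)$. The inside vectors in
\eqref{eq:inside} all lie in this subalgebra, so the distribution of parsed sentences
does not change. Reduction preserves positivity of the parameters. It also preserves
invertibility of $T$: the first step takes a diagonal block of a block triangular
matrix, and the second restricts $P$ to an invariant subspace.

\section{Identifiability}

The following theorem has no exceptional set of measure zero, and it places no rank
condition on the competing model.

\begin{theorem}[Identifiability without full rank]\label{thm:upper}
Let $\theta$ be a reduced model with $k$ states, invertible $T$ and rank deficiency
$c$. Put $r=3\cdot2^c$. Suppose a model $\theta'$ with at most $k$ states has the same
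moments of order $r$ at all lengths $L\le r+kr(r+1)$. Then $\theta'$ is obtained from
$\theta$ by relabeling the states. If the columns of $O$ are distinct, the same holds
with $r=3(c+1)$.
\end{theorem}

\begin{corollary}
Two models with invertible transitions have the same sentence distributions at all
lengths if and only if their reductions agree up to relabeling.
\end{corollary}

The corollary follows by taking $\theta$ to be the larger reduction. Being reduced is
necessary in the theorem, since any other model can be reduced and then padded with
unreachable states that have arbitrary emissions. We now describe the tools behind
Theorem~\ref{thm:upper}. The proof is completed in Appendix~\ref{app:upper}.

\subsection{Summing over topologies}

We combine the moments of all lengths in a generating function, with one variable for
each gap around the observed words. For $v_1,\dots,v_r\in\R^k$, let
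\[
\Phi(v_1,\dots,v_r)\eqdef\sum_{n_0,\dots,n_r\ge0}t_0^{n_0}\cdots t_r^{n_r}\sum_\tau
\pi^\top\In_\tau(\bone^{(n_0)},v_1,\bone^{(n_1)},\dots,v_r,\bone^{(n_r)}),
\]
where $\bone^{(n)}$ stands for $n$ leaves carrying $\bone$. When $v_i=O^\top\eta_i$,
the coefficients are linear functions of the moments of order $r$, by
\eqref{eq:inside}.

Let $y_i=t_i+t_i^2+2t_i^3+\cdots$ be the series counting binary trees by leaves, so
that $t_i=y_i-y_i^2$. Define
\[
Q(w)\eqdef P(I-wP)^{-1},\qquad \nu(w)\eqdef(I-wT)^{-1}\pi .
\]

\begin{lemma}\label{lem:rational}
In every model, $\Phi(v_1,\dots,v_r)=\nu(y_0+y_r)^\top\alpha_{0r}$, where
$\alpha_{i-1,i}=v_i$ and
\[
\alpha_{ij}=\sum_{i<m<j}\big(Q(y_i+y_m)\alpha_{im}\big)\big(Q(y_m+y_j)\alpha_{mj}\big)
\qquad(j-i\ge2).
\]
\end{lemma}

\begin{proof}
Let $F_{ij}$ be the corresponding sum of inside vectors for $v_{i+1},\dots,v_j$, with
gap variables $t_i,\dots,t_j$. Split a tree at its root. If all of $v_{i+1},\dots,v_j$
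lie in one subtree, the other subtree has inside vector $\bone$ and is counted by $y_i$
or $y_j$. Otherwise the split falls in a gap $m$ with $i<m<j$. Including the one-leaf
tree, we get
\[
F_{ij}=\mathbb I[j=i+1]\,v_j+(y_i+y_j)PF_{ij}+\sum_{i<m<j}(PF_{im})(PF_{mj}).
\]
By induction on $j-i$, $F_{ij}=(I-(y_i+y_j)P)^{-1}\alpha_{ij}$.
\end{proof}

Thus $\Phi$ is a rational function of $y_0,\dots,y_r$. Unrolling the recursion writes
it as a sum over binary trees with leaves $v_1,\dots,v_r$. We call these
\emph{backbones}; they are the backbone structures of \cite{hkl} with unary chains
summed out. The root of a backbone contributes $\nu(y_0+y_r)$, and every other span
$[i:j]$ contributes one factor $Q(y_i+y_j)$.

\subsection{Unmixing by contraction}

Suppose that $T$ is invertible, and write $K\eqdef P^{-1}$. Then $Q(w)=(K-wI)^{-1}$
decays as $w\to\infty$. Sending one gap variable to infinity therefore favors the
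backbones in which the two leaves next to that gap are siblings. The leading term
multiplies those leaves. The next term involves the bilinear operation
\[
\Gamma(u,v)\eqdef(Ku)v+u(Kv)-K(uv),
\]
which up to a constant is the carr\'e du champ of $K$ \cite{be}.

\begin{lemma}[Contraction]\label{lem:contract}
Let $T$ be invertible, and let $z$ be the variable $y_m$ between two adjacent arguments
$u,v$ of $\Phi$. If there are at least three arguments, the Laurent expansion at
$z=\infty$ is
\[
\Phi(\dots,u,v,\dots)=z^{-2}\,\Phi(\dots,uv,\dots)
+z^{-3}\,\Phi(\dots,\Gamma(u,v),\dots)+O(z^{-4}),
\]
where the other gaps keep their variables. With two arguments, the coefficient of
$z^{-2}$ is still $\Phi(uv)$.
\end{lemma}

The proof is in Appendix~\ref{app:upper}. The lemma lets us observe $\Phi$ at vectors
outside $\range(O^\top)$. Define a \emph{term} to be a binary tree whose leaves are
vectors $\eta\in\R^d$ and whose internal nodes are labeled ``product'' or
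``$\Gamma$''. Its \emph{size} is its number of leaves. Its \emph{value} in $\theta$ is
found by replacing each $\eta$ with $O^\top\eta$ and performing the operations.

\begin{center}\framebox{\begin{minipage}{5.6in}
\textsc{Contract}, given a list of at least two terms:\\
1. List their leaves $\eta_1,\dots,\eta_r$ in order, and form
$\Phi(O^\top\eta_1,\dots,O^\top\eta_r)$.\\
2. Visit the internal nodes of each term from the bottom up. At each node, expand in
the gap variable $z$ between its two children. Keep the coefficient of $z^{-2}$ for a
product, or of $z^{-3}$ for $\Gamma$.
\end{minipage}}\end{center}

Step 2 is a linear operation on rational functions that makes no reference to $\theta$.
By Lemma~\ref{lem:contract}, in any model with invertible $T$ it returns $\Phi$ at the
values of the terms.

\begin{lemma}\label{lem:span}
In a reduced model with invertible $T$, the values of terms of size at most $2^c$ span
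$\R^k$. If the columns of $O$ are distinct, size $c+1$ suffices.
\end{lemma}

\begin{proof}
Let $E_n$ be the span of the values of terms of depth at most $n$. Then
$E_0=\range(O^\top)$ contains $\bone$ and has dimension $k-c$. Suppose that
$E_{n+1}=E_n$. Then $E_n$ is a subalgebra closed under $\Gamma$. If $e$ is the
indicator of one of its blocks, then $\Gamma(e,e)=(2e-\bone)(Ke)$, and so
\[
Ke=(2e-\bone)\,\Gamma(e,e)\in E_n .
\]
Hence $E_n$ is invariant under $K$, and therefore under $P$. Since the model is
reduced, $E_n=\R^k$. The dimension thus grows at every step until it reaches $k$, which
gives $E_c=\R^k$.

For the second claim, consider the span of the products of $n$ elements of $E_0$. It
grows with $n$ until it is a subalgebra, which happens by $n=c+1$. If the columns of
$O$ are distinct, this subalgebra separates the states and so equals $\R^k$.
\end{proof}

\subsection{Exponential order is necessary}

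With distinct emissions, the order in Theorem~\ref{thm:upper} is optimal within a
factor of three. Take $T=I$ and $d=2$, which is the classical mixture of $k$ distinct
coins \cite{blischke} and has $c=k-2$. The moments of order $c$ impose only $k-1$
linear constraints on $\pi\in\R^k$, including normalization, so they do not determine a
positive $\pi$. Once emissions repeat, much higher order can be needed.

\begin{theorem}[Exponential lower bound]\label{thm:lower}
For every $h\ge1$, there are two reduced models with $k=4h+2$ states that are not
relabelings of each other but have the same moments of order $3^h-1$ at every length.
All their parameters are positive. They share $O$ and an invertible $T$, which can be
taken arbitrarily close to $I$. One can arrange either $d=2$, or $d=h+2$ and $c=3h$.
\end{theorem}

\begin{proof}
Arrange the states in levels. Level $0$ has states $(0,0)$ and $(0,1)$. Each level
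$j=1,\dots,h$ has states $(j,i)$ for $i=0,1,2,3$. Define distributions
\[
p_0=e_{(0,0)},\quad q_0=e_{(0,1)},\qquad
p_j=\tfrac14(e_{(j,0)}+3e_{(j,2)}),\quad q_j=\tfrac14(3e_{(j,1)}+e_{(j,3)}).
\]
Up to a scalar, $\delta_j\eqdef p_j-q_j$ takes a first difference on level $0$ and a
third difference on the other levels. Let $P_0$ be the row-stochastic matrix that fixes
the states of level $0$ and satisfies
\begin{equation}\label{eq:levels}
(P_0v)_{(j,i)}=q_{j-1}^\top v+\tfrac i3\,\delta_{j-1}^\top v\qquad(j\ge1).
\end{equation}
For any $0<\lambda<1/4$, put $P=(1-2\lambda)I+\lambda P_0+\lambda\bone\bone^\top/k$.
This matrix is positive, and it is invertible because $\|P-I\|_\infty\le4\lambda<1$.

For $d=2$, give the states of level $0$ the emissions $(3/4,1/4)$ and $(1/4,3/4)$, and
give all other states $(1/2,1/2)$. For $d=h+2$, choose $h+2$ linearly independent
positive distributions, one for each state of level $0$ and one for each other level.
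The two models have initial distributions $(\bone/k+p_h)/2$ and $(\bone/k+q_h)/2$.

\emph{The moments agree.} Let $V_r$ be the space of vectors whose restriction to level
$j$ is a polynomial in $i$ of degree at most $r$ for $j=0$, and at most $r/3^{j-1}$ for
$j\ge1$. Then $\bone\in V_0$, $\range(O^\top)\subseteq V_1$, and
$V_rV_{r'}\subseteq V_{r+r'}$. Moreover, $\delta_j$ annihilates $V_r$ whenever $r<3^j$.
So for $v\in V_r$, the function \eqref{eq:levels} is constant in $i$ if $r<3^{j-1}$,
and it is affine in $i$ in any case. This shows that $PV_r\subseteq V_r$. For every
topology, an inside vector with $r$ observed words therefore lies in $V_r$. The initial
distributions differ by $\delta_h/2$, which annihilates $V_r$ for $r<3^h$.

\emph{The models are reduced.} Every state is reachable. A $P$-invariant subalgebra
containing $\range(O^\top)$ is also $P_0$-invariant. It contains the indicators of the
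states of level $0$, since their emissions are unique. Suppose it contains the
indicators of all states below level $j$. The vectors $P_0e_{(j-1,0)}$ and
$P_0e_{(j-1,1)}$ vanish above level $j$, and on level $j$ they are positive multiples
of $i$ and $3-i$. They separate each state of level $j$ from every other state on or
above that level. By induction, the subalgebra is $\R^k$.

\emph{The models are not relabelings.} A relabeling from one to the other would
preserve $T$ and $O$. The vectors it fixes would form a $P$-invariant subalgebra
containing $\range(O^\top)$, so it would be the identity. But the initial distributions
differ.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the worst-case order is
$2^{\Theta(c)}$. For $d=2$, they show that the worst-case sentence length is
$2^{\Theta(k)}$.

\section{Limits of unmixing}

The models of Theorem~\ref{thm:lower} are hard to distinguish even when the trees are
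given. We now isolate the cost of hiding the trees. For $L\le3$ there is none, because
the mixing matrix of \cite{hkl} recovers the distribution of parsed sentences from that
of sentences in every model. From $L=4$ on, no procedure can do this for every model,
whether or not it is linear, and even if it uses sentences of all lengths.

\begin{theorem}[Singular transitions]\label{thm:singular}
There are two reduced models with $d=2$, at most ten states and positive parameters
whose sentence distributions agree at every length, but whose distributions of parsed
sentences differ at every length $L\ge4$.
\end{theorem}

Theorem~\ref{thm:upper} excludes such a pair when the transitions are invertible.
However, the difference may then appear only in far longer sentences.

\begin{theorem}[Cost of a hidden topology]\label{thm:gap}
There is a constant $C$ with the following property. For all integers $j\ge1$ and
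$m\ge6$, there are two reduced models with $d=2$, at most $Cmj$ states, positive
parameters and invertible transitions, such that
\begin{enumerate}
\item[(i)] their distributions of parsed sentences differ at length $2\cdot3^j-1$;
\item[(ii)] their moments of order $m^j-1$ agree at every length.
\end{enumerate}
\end{theorem}

Write $k=Cmj$ for the bound on the number of states. For $j=1$, five parsed words
distinguish the models, while $\Omega(k)$ unparsed words are needed. For any fixed $j$,
the comparison is between a constant and $\Omega(k^j)$. For $m=3^j$, it is between at
most $k$ and $3^{j^2}=k^{\Omega(\log k)}$.

We first give a general way to build pairs of models (Section~\ref{sec:general}), and
then apply it to the two theorems.

\subsection{General construction}\label{sec:general}

Let the word types be $\omega_1,\omega_2$. A \emph{series} is a formal, possibly
infinite, real linear combination of parsed sentences. The product of two parsed
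sentences joins them under a new root, and we extend it bilinearly to series. This
product is not associative. Erasing the trees maps it to concatenation of strings,
which is associative. Write $u^2=uu$ and $u\circ v\eqdef uv+vu$.

The \emph{series of a model} has coefficient $\mathbb P(\bx\mid\tau)$ on $(\tau,\bx)$.
It equals $\sum_s\pi_sF_s$, where
\begin{equation}\label{eq:series}
F_s=O_{1s}\omega_1+O_{2s}\omega_2+\Big(\sum_tP_{st}F_t\Big)^2 .
\end{equation}

We use the basis $\xi=(\omega_1+\omega_2)/2$, $\chi=(\omega_1-\omega_2)/4$, and measure
a series $u$ in two ways. Let $\len(u)$ be the least length at which $u$ is nonzero.
Let $\ord(u)$ be the least number of factors $\chi$ in a monomial in $\xi,\chi$ that
has nonzero coefficient after the trees are erased. Both are $\infty$ if there is no
such term, and both are superadditive under products. Marginalizing a position sends
$\xi$ to $1$ and $\chi$ to $0$. So if $u$ is the difference between the series of two
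models, their parsed sentences first differ at length $\len(u)$, while all their
moments of order less than $\ord(u)$ agree.

A \emph{circuit} with $n$ gates is any matrix $N\in\R^{n\times n}$. Given series $X$
and $Z$, it defines series $f_1,\dots,f_n$ by
\begin{equation}\label{eq:circuit}
f_s=\mathbb I[s=1]\,X+Wg_s+g_s^2,\qquad g_s=\sum_tN_{st}f_t,\qquad Wu\eqdef Z\circ u.
\end{equation}
These equations have a unique solution, by induction on length. A \emph{signal} is a
linear combination of the $f_s$ with fixed real coefficients. Although circuits have no
sign or normalization constraints, every signal is the difference between two models.

\begin{lemma}[Realization]\label{lem:realize}
For every circuit with $n$ gates and every signal, there are two models with $d=2$,
$n+1$ states, positive parameters and the same $T$ and $O$, whose series differ by a
positive multiple of the signal. Here the signal is evaluated at some positive multiple
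$X$ of $\chi$ and some series $Z$ with all coefficients positive. The matrix $T$ is
invertible if $N$ is.
\end{lemma}

\begin{proof}
Use states $0,\dots,n$. State $1$ has emission distribution $\xi+\chi$, and the others
have $\xi$. Let row $0$ of $P$ be uniform. For $s,t\ge1$, set
\[
P_{st}=\frac1{n+1}+\epsilon N_{st},\qquad
P_{s0}=\frac1{n+1}-\epsilon\sum_{t\ge1}N_{st},
\]
where $\epsilon>0$ is small enough to make all entries positive. On
$\R^{n+1}/\R\bone$, with coordinates $v_s-v_0$, the matrix $P$ acts as $\epsilon N$.
Hence $\det P=\epsilon^n\det N$.

Put $G=\sum_tP_{0t}F_t$ and $\Delta_s=F_s-F_0$. By \eqref{eq:series},
\[
\Delta_s=\mathbb I[s=1]\,\chi+\epsilon\,G\circ(N\Delta)_s+\epsilon^2(N\Delta)_s^2 .
\]
So $f_s=\epsilon^2\Delta_s$ solves \eqref{eq:circuit} with $X=\epsilon^2\chi$ and
$Z=\epsilon G$. For the signal $\sum_s\gamma_sf_s$, take the initial distributions
$\bone/(n+1)\pm\epsilon'\sum_s\gamma_s(e_s-e_0)$ with $\epsilon'>0$ small.
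\end{proof}

The series $Z$ depends on the entire circuit. We will therefore use constructions that
work for every $Z$. Our matrices $N$ will be lower triangular, so for fixed $X$ and
$Z$, adding a gate leaves the earlier signals unchanged.

\subsection{Application to singular transitions}

\begin{proof}[Proof of Theorem~\ref{thm:singular}]
Let the first row of $N$ be zero, so that $f_1=X$. For any existing signal $h$, a new
gate with input $g_s=h$ produces $S(h)\eqdef Wh+h^2$. The term involving $Z$ can be
cancelled:
\[
h\circ h'=S(h+h')-S(h)-S(h').
\]
Gates with inputs $X$ and $2X$ give the signal $u=X\circ X$. Gates with inputs $u$,
$2u$ and $X+u$ then give $u\circ u$ and $v=X\circ u$. Gates with inputs $v$ and $X+v$
give $X\circ v$. With eight gates in all, we have the signal
\[
\sigma=u\circ u-X\circ v
=8(XX)(XX)-2\big[X(X(XX))+X((XX)X)+(X(XX))X+((XX)X)X\big].
\]
It is nonzero and has length exactly four, but it vanishes when the trees are erased.
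A ninth gate gives
\[
\sigma+S(\sigma)=\sigma+(Z+\sigma/2)\circ\sigma,
\]
which also vanishes when the trees are erased.

Apply Lemma~\ref{lem:realize} to this signal. At every length, $Z+\sigma/2$ has
positive coefficient sum and so is nonzero. The product $a\circ b$ of nonzero
homogeneous series is nonzero, since $a\otimes b+b\otimes a\neq0$. The signal is
therefore nonzero at every length $L\ge4$. Reducing the two models completes the proof.
\end{proof}

\subsection{Application to invertible transitions}

To make $N$ invertible, we give it a unit diagonal. A new gate then has $g_s=f_s+h$ for
some earlier signal $h$. Write $R\eqdef I+W+W^2+\cdots$. By \eqref{eq:circuit}, the
signal $g_s$ is the solution $\Lambda(h)$ of
\begin{equation}\label{eq:lambda}
\Lambda(h)=R\big(h+\Lambda(h)^2\big).
\end{equation}
Two difficulties arise. A gate now contains every power of $h$, and we can cancel only
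finitely many of them. Also, $R$ appears around every product, so the previous identity
is no longer available. We replace it with the following cubic formula. Set
\[
a_i=W^iR^3h\quad(i=0,1,2),\qquad p=R^2(a_0\circ a_0),\qquad
\tilde p=2R^2(a_2\circ a_0-a_1\circ a_1),
\]
\begin{equation}\label{eq:J}
J(h)\eqdef R^3\big[\,p\circ a_2-2W(p\circ a_1)+W^2(p\circ a_0)-\tilde p\circ a_0\,\big].
\end{equation}
In Appendix~\ref{app:gadget}, we show that $J(h)$ vanishes on strings but not on trees,
and that $O(m)$ gates compute it up to terms of degree at least $m$ in $h$. This gives
the next lemma.

\begin{lemma}[Amplification]\label{lem:gadget}
Let $m\ge6$. A lower triangular circuit with unit diagonal and a signal $h$ can be
extended by $O(m)$ gates to a circuit of the same form with a signal $h'$ such that
\[
\len(h')=3\len(h)+2,\qquad \ord(h')\ge m\ord(h),
\]
for every $X$ and every $Z$ with $\len(Z)=1$. The implied constant is absolute.
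\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Start with $N=(1)$ and the signal $f_1=\Lambda(X)$. When $X$ is a positive multiple of
$\chi$, we have $\len(f_1)=\ord(f_1)=1$. Apply Lemma~\ref{lem:gadget} $j$ times. The
resulting circuit is invertible and has $O(mj)$ gates. Its last signal has
$\len=2\cdot3^j-1$ and $\ord\ge m^j$. Apply Lemma~\ref{lem:realize} and reduce the two
models.
\end{proof}

\section{Discussion}

The two rank conditions of \cite{hkl} play different roles. Invertibility of $T$
already makes a reduced model identifiable, while the rank of $O$ governs the order of
the moments required. Our examples have special parameters, so they are consistent with
the generic findings of \cite{hkl}. They limit any guarantee that is to hold for all
identifiable models. Our upper bound concerns exact moments and is not a claim about
sample complexity.

Three questions remain. The base of the exponential in $c$ lies between $3^{1/3}$ and
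$2$, and we have not determined it. We do not know whether the gap in
Theorem~\ref{thm:gap} can be made exponential. We also do not know whether
Theorem~\ref{thm:upper} extends to the PCFG-I model, in which left and right children
have different transition matrices.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first prove the contraction rule. All expansions are formal Laurent series in $1/z$,
with coefficients that are rational in the other variables.

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
In a backbone, $z=y_m$ occurs only in the spans that have $m$ as an endpoint. Each such
span contributes a factor
\[
Q(y+z)=-z^{-1}I-z^{-2}(K-yI)+O(z^{-3}),
\]
where $y$ is the variable at its other endpoint. The spans ending at $m$ form a chain
starting from the leaf $u$. The spans beginning at $m$ form a chain starting from the
leaf $v$. The largest members of the two chains are siblings. Backbones with four or
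more such spans contribute $O(z^{-4})$, which leaves two cases. Put
$w=y_{m-1}+y_{m+1}$.

\emph{Case 1: two spans.} Here $u$ and $v$ are siblings, and their parent acts as a
single leaf carrying
\[
\big(Q(y_{m-1}+z)u\big)\big(Q(z+y_{m+1})v\big)
=z^{-2}uv+z^{-3}\big[(Ku)v+u(Kv)-w\,uv\big]+O(z^{-4}).
\]
Every backbone with one leaf fewer arises once in this way. This gives the coefficient
of $z^{-2}$, also when there are only two arguments.

\emph{Case 2: three spans.} Here the backbone has a subtree $((\rho\,u)\,v)$ or
$(u\,(v\,\rho))$ for some subtree $\rho$. Let $g$ be the vector computed by $\rho$,
including its own factor $Q$. The vector at the top of the displayed subtree, before
its own factor is applied, is $-z^{-3}g\,uv+O(z^{-4})$. The same leading term is
produced by $(\rho\,b)$ or $(b\,\rho)$, respectively, where $b$ is a single leaf with
$Q(w)b=-z^{-3}uv$. That is,
\[
b=-z^{-3}\big[K(uv)-w\,uv\big].
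\]
If there are at least three arguments, the merged leaf is either a right child or a
left child in every backbone with one leaf fewer. So each of those backbones again
arises exactly once.

We add the two cases using multilinearity. The terms $w\,uv$ cancel, and the
coefficient of $z^{-3}$ is $\Phi(\dots,\Gamma(u,v),\dots)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Primes denote quantities belonging to $\theta'$, which has $k'\le k$ states. Let
$q(w)=\det(I-wT)$ and $q'(w)=\det(I-wT')$.

\emph{Step 1: the observed rational functions agree.} Let $n\le r$. By
Lemma~\ref{lem:rational}, $\Phi(O^\top\eta_1,\dots,O^\top\eta_n)$ can be written with
denominator $\prod_{0\le i<j\le n}q(y_i+y_j)$. Its numerator and denominator then have
degree at most $k\binom{n+1}2$. The same holds for $\theta'$. The difference of the two
functions thus has a numerator of degree at most $kn(n+1)$.

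By hypothesis, this difference has no terms of degree at most $kn(n+1)$ in the $t_i$.
Since $t_i=y_i-y_i^2$, it has none in the $y_i$. Multiplying by the denominator shows
that the numerator is zero. Consequently, \textsc{Contract} gives the same output in
both models for every list of terms of total size at most $r$.

\emph{Step 2: $T'$ is invertible and $k'=k$.} By Lemma~\ref{lem:span}, for each state
$s$ there is a formal linear combination $\kappa_s$ of terms of size at most $r/3$
whose value in $\theta$ is $e_s$. Extend \textsc{Contract} multilinearly, and let
$H_{st}$ be its output on $(\kappa_s,\kappa_t)$. Rename the three remaining variables
$y_0,y_1,y_2$, and set
\[
w_1=y_0+y_1,\qquad w_2=y_1+y_2,\qquad w_0=y_0+y_2 .
\]
This change of variables is invertible; its matrix is twice the $3\times3$ mixing
matrix of \cite{hkl}. Computing in $\theta$, we have $H_{st}=\Phi(e_s,e_t)$, and so
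\begin{equation}\label{eq:H}
H=Q(w_1)^\top\diag(\nu(w_0))\,Q(w_2),\qquad
\det H=\frac{(\det T)^2\prod_s\nu_s(w_0)}{q(w_1)\,q(w_2)}.
\end{equation}
The determinant is nonzero because every state is reachable.

Now compute $H$ in $\theta'$, where Lemma~\ref{lem:contract} is not yet available.
Consider two terms with $\ell$ and $n-\ell$ leaves. Separating the backbones that
contain the span $[0:\ell]$, we write the input to \textsc{Contract} as
\[
\alpha^\top Q'(y_0+y_\ell)^\top\beta+\gamma .
\]
The vector $\alpha$ depends only on the first term and on $y_0,\dots,y_\ell$. The
vector $\beta$ depends only on the second term and on $y_0,y_\ell,\dots,y_n$. The
denominators of $\alpha$, $\beta$ and $\gamma$ are products of factors $q'(y_i+y_j)$
with $\{i,j\}\neq\{0,\ell\}$.

The Laurent coefficients of $1/q'(y_i+z)$ at $z=\infty$ are polynomials in $y_i$, so
eliminating a variable introduces no new denominator factor. In the first summand,
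eliminating a variable of the first term acts only on $\alpha$, and eliminating a
variable of the second acts only on $\beta$. After taking linear combinations, we
obtain
\[
H=A^\top(I-w_1T')^{-1}T'B+C .
\]
Here $A$ and $B$ are $k'\times k$, the matrix $C$ is $k\times k$, and all their entries
are polynomials in $w_1$ over the field $\R(w_0,w_2)$. By the Schur complement formula,
\[
q'(w_1)\det H=\det\begin{pmatrix}I-w_1T'&-T'B\\A^\top&C\end{pmatrix}
\]
is also such a polynomial. Comparing with \eqref{eq:H}, we see that $q$ divides $q'$.
Since $\deg q=k$ and $q'$ is nonzero of degree at most $k'$, it follows that $k'=k$ and
$T'$ is invertible.

\emph{Step 3: the states correspond.} Lemma~\ref{lem:contract} now applies to both
models. Let $U$ be the matrix whose column $s$ is the value of $\kappa_s$ in $\theta'$.
By Step 1, for all $u,v,b\in\R^k$,
\begin{equation}\label{eq:match}
\Phi(u,v)=\Phi'(Uu,Uv),\qquad \Phi(u,v,b)=\Phi'(Uu,Uv,Ub).
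\end{equation}
The first equation says that $H=U^\top Q'(w_1)^\top\diag(\nu'(w_0))Q'(w_2)U$. Hence $U$
is invertible and no entry of $\nu'$ is identically zero. Both $\nu(w)$ and $\nu'(w)$
are therefore positive for small $w>0$. Contracting \eqref{eq:match} by the product
rule gives
\[
\nu(w)^\top(uv)=\nu'(w)^\top\big((Uu)(Uv)\big),\qquad
\nu(w)^\top(uvb)=\nu'(w)^\top\big((Uu)(Uv)(Ub)\big).
\]
Apply the first identity to the pair $(uv,b)$ and subtract the second. We find that
$U(uv)-(Uu)(Uv)$ is orthogonal to every $Ub$ in the inner product with weights
$\nu'(w)$. Thus $U(uv)=(Uu)(Uv)$. The $k$ vectors $Ue_s$ are then nonzero indicator
vectors with disjoint supports, so $U$ is a permutation matrix.

\emph{Step 4: the parameters agree.} Relabel $\theta'$ so that $U=I$. Then $\nu=\nu'$,
and setting $w=0$ gives $\pi=\pi'$. The coefficient of $w_2^{-1}$ in $H$ at
$w_2=\infty$ is $-Q(w_1)^\top\diag(\nu(w_0))$, and likewise for $\theta'$. Hence
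$Q=Q'$, and setting $w_1=0$ gives $T=T'$. Finally, \textsc{Contract} applied to
$(\kappa_s,\eta)$ gives $\Phi(e_s,O^\top\eta)=\Phi'(e_s,O'^\top\eta)$. By the product
rule, $\nu_s(w)(O^\top\eta)_s=\nu_s(w)(O'^\top\eta)_s$ for all $s$ and $\eta$. Therefore
$O=O'$.
\end{proof}

\section{Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}

We establish three properties of the formula $J$ in \eqref{eq:J}, and then combine
them.

\paragraph{$J(h)$ vanishes on strings.}
Erase the trees, so that the product is associative. Put $Du=Zu-uZ$. This operator
commutes with $W$, and hence with $R$. Direct expansion gives
\[
(Wu)v-u(Wv)=D(uv),\qquad u(Wv)-W(uv)=-(Du)v,\qquad (Wv)u-W(vu)=v(Du).
\]
Applying the first identity twice gives $(W^2u)v-2(Wu)(Wv)+u(W^2v)=D^2(uv)$. With
$u=v=a_0$, this shows that $\tilde p=D^2p$. Applying each of the other two identities
twice and adding the results gives
\[
u\circ W^2v-2W(u\circ Wv)+W^2(u\circ v)=(D^2u)\circ v .
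\]
With $u=p$ and $v=a_0$, the first three summands of \eqref{eq:J} therefore cancel the
fourth. Hence $\ord(J(h))=\infty$.

\paragraph{$J(h)$ does not vanish on trees.}
Let $\len(h)=n<\infty$ and $\len(Z)=1$. The operator $R$ preserves the shortest
homogeneous part of a series. Also $\len(u\circ v)=\len(u)+\len(v)$, because
$a\otimes b+b\otimes a\ne0$ for nonzero $a,b$. Thus $\len(a_i)=n+i$, $\len(p)=2n$ and
$\len(\tilde p)\ge2n+2$. No summand of \eqref{eq:J} has a term of length less than
$3n+2$. At length $3n+2$, the four summands consist of trees whose roots split the
sentence into parts of sizes
\[
\{2n,\ n+2\},\qquad\{1,\ 3n+1\},\qquad\{1,\ 3n+1\},\qquad\{2n+2,\ n\},
\]
respectively. The first pair contains neither $1$ nor $n$, so the first summand cannot
cancel against the others. It is nonzero, and therefore $\len(J(h))=3n+2$.

\paragraph{$J(h)$ can be approximated by gates.}
An \emph{expression} is built from the symbol $h$ by linear combinations and
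applications of $\Lambda$. Each application costs one gate with diagonal entry $1$. By
\eqref{eq:lambda}, $\Lambda=\sum_{\ell\ge1}\Lambda_\ell$, where
\[
\Lambda_1(h)=Rh,\qquad
\Lambda_\ell(h)=R\sum_{0<i<\ell}\Lambda_i(h)\Lambda_{\ell-i}(h).
\]
So every expression has an expansion $A=\sum_{\ell\ge1}A_\ell$. Here $A_\ell$ is a
finite linear combination of formulas made from $\ell$ copies of $h$ by products and
$R$, with coefficients that do not depend on $X$ or $Z$. We write $O(h^m)$ for a sum of
such formulas with $\ell\ge m$.

Any one degree can be isolated by interpolation. Given $1\le\ell<m$, solve the
Vandermonde system $\sum_{i=1}^{m-1}\gamma_i\,i^{\ell'}=\mathbb I[\ell'=\ell]$ for
$\ell'=1,\dots,m-1$. Then
\begin{equation}\label{eq:interp}
\sum_{i=1}^{m-1}\gamma_iA(ih)=A_\ell(h)+O(h^m),
\end{equation}
and this expression costs $m-1$ times as much as $A$.

First use \eqref{eq:interp} with $A=\Lambda$ and $m=4$. It gives expressions of
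constant cost for $Rh$ and $R((Rh)^2)$, up to $O(h^4)$. By composition and
polarization, the formulas that can be computed up to $O(h^4)$ are closed under linear
combinations, under $R$, and under
\[
M(u,v)\eqdef R(Ru\circ Rv).
\]
These operations suffice to build $J$. Since $WR=R-I$, the operator
$S_i\eqdef W^iR^2=(R-I)^iR^{2-i}$ is a polynomial in $R$ for $i=0,1,2$. Put
\[
h_i=S_ih,\qquad b=M(h_0,h_0),\qquad \tilde b=2M(h_2,h_0)-2M(h_1,h_1).
\]
Then $a_i=Rh_i$, $p=Rb$ and $\tilde p=R\tilde b$, and so
\[
J(h)=S_0M(b,h_2)-2S_1M(b,h_1)+S_2M(b,h_0)-S_0M(\tilde b,h_0).
\]
There is thus a fixed expression equal to $J(h)+O(h^4)$. Applying \eqref{eq:interp} to
it with $\ell=3$ and the given $m$ yields a signal $h'=J(h)+O(h^m)$, at a cost of
$O(m)$ gates.

\paragraph{Conclusion.}
The lemma is immediate if $h=0$. Otherwise, the remainder $h'-J(h)$ has $\ord$ at least
$m\ord(h)$ and $\len$ at least $m\len(h)$. Since $J(h)$ vanishes on strings,
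$\ord(h')\ge m\ord(h)$. Since $m\ge6$, we have $m\len(h)>3\len(h)+2$, and so
$\len(h')=\len(J(h))=3\len(h)+2$. \qed

\end{document}
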